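\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the VC-dimension of half-spaces\\ with respect to intersecting convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of convex sets is \emph{shattered} if each of its subfamilies consists of exactly those members that lie inside some halfspace. Grelier, Ilchi, Miltzow and Smorodinsky proved that in the plane a shattered family of pairwise disjoint convex sets has at most three members, while there is no bound without disjointness. We determine all intersection graphs of shattered families of convex sets in the plane. They are the $5$-cycle and the graphs with a clique on all but at most two vertices. Hence a planar family with clique number $\omega$ has VC-dimension at most $\omega+2$, or at most $5$ if $\omega=2$, and this is tight for every $\omega$. It also follows that the least number of intersecting pairs in a shattered family of $n\ge2$ planar convex sets is exactly $\binom{n-2}{2}$, which answers a question of those authors. We further show that all but at most nine members of such a family have a common point. In $\R^d$, where disjointness does not bound the VC-dimension for $d\geq3$, we show that after deleting $O_d(1)$ members from a shattered family of convex sets, any $d$ of the remaining ones are met by a $(d-2)$-flat.
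\end{abstract}

\section{Introduction}

The VC-dimension of a hypergraph controls the size of its $\eps$-nets and $\eps$-approximations, and through them the performance of many geometric algorithms \citep{HW,BG,LLS}. The basic example is a set of points in $\R^d$ with the subsets cut off by halfspaces, which has VC-dimension at most $d+1$.

\citet{GIMS} replaced the points by convex sets. In the plane they found two extremes: pairwise disjoint sets obey the same bound as points, and arbitrary sets obey no bound at all. In this paper we describe what lies between these extremes. It turns out that the only way to get a large VC-dimension is to pile many sets on one point, and that the pairs which can be disjoint in a shattered family can be described exactly.

\paragraph*{Preliminaries and Previous Work}
All families in this paper are finite, and their members are nonempty convex sets. The sets need not be closed or bounded, and halfspaces may be open or closed.

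\begin{definition}[VC-dimension]
A halfspace $h$ \emph{realizes} the subfamily $\{C\in\C : C\subseteq h\}$ of a family $\C$. A family is \emph{shattered} if all its subfamilies are realized. The \emph{VC-dimension} of $\C$ is the largest size of a shattered family contained in $\C$.
\end{definition}

\begin{definition}[Clique number and ply]
The \emph{intersection graph} of $\C$ has vertex set $\C$, with two members adjacent if they intersect. The \emph{clique number} of $\C$ is the largest number of pairwise intersecting members. The \emph{ply} of $\C$ is the largest number of members with a common point.
\end{definition}

The ply never exceeds the clique number, and it can be much smaller. For example, pairwise crossing segments in general position have ply $2$.

\citet{GIMS} proved that the maximum VC-dimension in the plane is $3$ for pairwise disjoint convex sets and $5$ for segments. They showed that it is unbounded for general convex sets in the plane, and for pairwise disjoint convex sets in $\R^d$ with $d\ge3$. From the first of these results and Tur\'an's theorem they deduced that a shattered family of $n$ convex sets in the plane has at least $n(n-3)/6$ intersecting pairs. They asked for better bounds on this number, and whether its minimum is the same for segments as for general convex sets. We know of no later progress on these questions. There is more work on hypergraphs whose vertices are points and whose hyperedges come from polytopes \citep{CKM,Kup}, but that is a different problem.

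\paragraph*{Results}
Our main result characterizes the intersection graphs of shattered families.

\begin{theorem}\label{thm:graphs}
A graph is the intersection graph of a shattered family of convex sets in the plane if and only if it is the $5$-cycle or has a clique containing all but at most two of its vertices.
\end{theorem}

The next statement follows at once. Its case $\omega=1$ is the theorem of Grelier et al.\ on disjoint sets.

\begin{corollary}\label{cor:clique}
The maximum VC-dimension of a family of convex sets in the plane with clique number $\omega\ge1$ is $\omega+2$ if $\omega\ne2$, and $5$ if $\omega=2$.
\end{corollary}

We also obtain answers to both of the questions above.

\begin{corollary}\label{cor:pairs}
For $n\ge2$, the minimum number of intersecting pairs in a shattered family of $n$ convex sets in the plane is $\binom{n-2}{2}$. For $n=5$ this is $3$, whereas the minimum for five segments is $5$.
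\end{corollary}

At the price of a larger additive constant, the clique number can be replaced by the ply.

\begin{theorem}\label{thm:ply}
In a shattered family of convex sets in the plane, all but at most nine members have a common point. Thus a planar family of convex sets with ply $t$ has VC-dimension at most $t+9$.
\end{theorem}

By Corollary~\ref{cor:clique}, this bound is tight up to the additive constant. We do not claim that $9$ is optimal.

Two sets in the plane are disjoint if no $0$-flat meets both. Read in this way, the planar results have analogues in every dimension.

\begin{theorem}\label{thm:space}
Let $d\ge2$ and let $\C$ be a family of convex sets in $\R^d$.
\begin{itemize}
\item[(a)] If no $(d-2)$-flat meets $d$ members of $\C$, then the VC-dimension of $\C$ is at most $d+1$, and this is tight.
\item[(b)] If $\C$ is shattered, then one can delete at most $c_d$ members so that any $d$ of the remaining ones are met by a $(d-2)$-flat. Here $c_d$ depends only on $d$.
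\end{itemize}
\end{theorem}

Part (a) is a short deduction from the theorem of \citet{CGPPSW} on common tangents. Part (b) needs an additional argument, in which we use a theorem of \citet{BHJ}.

\paragraph*{Algorithmic Applications}
Grelier et al.\ applied their bounds to a hitting set problem for segments and to approximate range counting for disjoint sets. Both applications carry over to families of bounded ply.

\begin{corollary}
Let $\C$ be a family of convex sets in the plane with ply $t\geq1$.
\begin{itemize}
\item[(a)] For $0<\eps<1$ there is a subfamily $\C'$ of size $O(t/\eps^2)$ such that, for every halfplane, the fractions of $\C$ and of $\C'$ that it contains differ by at most $\eps$.
\item[(b)] Suppose that $\C$ consists of polygons, and that we are given halfplanes each containing a member of $\C$. A smallest subfamily that has a member in each given halfplane can be approximated in polynomial time within a factor $O(t\log(2tc))$, where $c$ is its size.
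\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:ply} with \citet{LLS} for (a), and with \citet{BG} for (b).
\end{proof}

\paragraph*{Structure}
Section~\ref{sec:constructions} contains the constructions for Theorem~\ref{thm:graphs}. Section~\ref{sec:ply} introduces our tools and proves Theorem~\ref{thm:ply}. The proof of Theorem~\ref{thm:graphs} is completed in Section~\ref{sec:pairs}. Theorem~\ref{thm:space} is proved in Section~\ref{sec:space}, and Corollary~\ref{cor:pairs} in Section~\ref{sec:number}.

\section{Shattered families in the plane}\label{sec:constructions}

The two lemmas of this section give the ``if'' part of Theorem~\ref{thm:graphs}. The first extends the construction of \citet{GIMS}, in which subfamilies are encoded by points of a circle.

\begin{lemma}\label{lem:construction}
If a graph $G$ has a clique containing all but at most two of its vertices, then $G$ is the intersection graph of a shattered family of convex sets in the plane.
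\end{lemma}

\begin{proof}
We may assume that $G$ has $n\ge2$ vertices $A,B,C_1,\dots,C_{n-2}$, where the $C_i$ form a clique. We use the same names for the sets. Put
\[
a=(2,2),\quad b=(-2,2),\quad c=(0,2),\quad a'=\tfrac1{\sqrt2}(1,1),\quad b'=\tfrac1{\sqrt2}(-1,1).
\]
If $A$ and $B$ are adjacent, let $A=\conv\{a,a',c\}$ and $B=\conv\{b,b',c\}$. Otherwise let $A=\conv\{a,a'\}$ and $B=\conv\{b,b'\}$. These sets intersect only in the first case. Since $\ip{a}{a'}>1$ and $\ip{c}{a'}>1$, the set $A$ meets the closed unit disk only in $a'$. Likewise $B$ meets it only in $b'$.

For every set $S$ of vertices choose a unit vector $u_S$, all of them distinct. We take $u_S$ very close to $(0,-1)$, $(-1,0)$, $(1,0)$ or $(0,1)$, according as $S\cap\{A,B\}$ is $\{A,B\}$, $\{A\}$, $\{B\}$ or empty. Let $C_i$ be the convex hull of the points $u_S$ with $C_i\notin S$, together with $a'$ if $C_i$ is adjacent to $A$, and with $b'$ if $C_i$ is adjacent to $B$. All $C_i$ contain $u_\emptyset$, and $C_i$ meets the unit circle only in the points that define it. So the intersection graph is $G$.

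For small $\delta>0$, the halfplane $h_S=\{x:\ip{x}{u_S}\le1-\delta\}$ contains all the chosen points of the unit circle except $u_S$. Hence it contains $C_i$ exactly when $C_i\in S$. By the choice of $u_S$, it contains $A$ if $A\in S$ and misses $a$ otherwise. The same holds for $B$ and $b$. Thus $h_S$ realizes $S$.
\end{proof}

Grelier et al.\ exhibit, in a figure, five shattered segments with five crossings. We need to know the intersection graph, so we describe such a family explicitly.

\begin{lemma}\label{lem:pinwheel}
There is a shattered family of five segments whose intersection graph is the $5$-cycle.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_4$ be the vertices of a regular pentagon in counterclockwise order, with $v_0=(0,0)$ and $v_1=(1,0)$. Indices are taken modulo $5$. Let $L_i$ be the line through $v_i$ and $v_{i+1}$, and let $w_i=L_i\cap L_{i+2}$. The points $w_{i-2},v_i,v_{i+1},w_i$ lie on $L_i$ in this order. For small $\eps>0$, let $s_i$ be the segment $v_iw_i$ prolonged by $\eps$ beyond $v_i$ and by $\eps^2$ beyond $w_i$. Then $s_i$ and $s_{i+1}$ meet in $v_{i+1}$, while $s_i$ and $s_{i+2}$ are disjoint because $w_i\notin s_{i+2}$.

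The extreme $y$-coordinates of the segments are as follows.
\[
\begin{array}{c|ccccc}
 & s_0 & s_1 & s_2 & s_3 & s_4\\ \hline
\min y & 0 & -\eps\sin72^\circ & \approx0.95 & -\eps^2\sin36^\circ & \approx-1.54\\
\max y & 0 & \approx2.49 & \approx2.49 & \approx1.54 & \approx0.95
\end{array}
\]
So halfplanes of the form $y\ge c$ realize the index sets $\{2\}$, $\{0,2\}$, $\{0,2,3\}$ and $\{0,1,2,3\}$, and halfplanes of the form $y\le c$ realize $\{0,4\}$ and $\{0,3,4\}$. Every nonempty proper index set is a cyclic shift of one of these six, and the family has fivefold rotational symmetry. The empty and the full subfamily are clearly realized.
\end{proof}

\section{Convex sets of bounded ply}\label{sec:ply}

Theorem~\ref{thm:ply} will follow from the case $r=3$ of the next lemma. The case $r=2$ is used in Section~\ref{sec:pairs}.

\begin{lemma}\label{lem:packing}
Let $r\ge2$. In a shattered family of convex sets in the plane, one cannot find $r+1$ subfamilies, no two sharing a member, each of which has at most $r$ members and empty intersection.
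\end{lemma}

We start with a reduction that is valid in every dimension. For a compact convex set $A$ and a unit vector $u$, the \emph{height} of $A$ in direction $u$ is $f_A(u)=\max_{x\in A}\ip{x}{u}$. A halfspace $\{x:\ip{x}{u}\le s\}$ realizes a subfamily \emph{strictly} if, in addition, no member of the family has height exactly $s$.

\begin{lemma}[Polytopes]\label{lem:normal}
The members of a shattered family in $\R^d$ can be shrunk to nonempty polytopes so that every subfamily is strictly realized.
\end{lemma}

\begin{proof}
For each subfamily $S$, fix a halfspace $h_S$ realizing it, and for each $C\notin S$ choose a point of $C\setminus h_S$. Replace $C$ by the convex hull of the points chosen for it. There is at least one, from $S=\emptyset$. Each $h_S$ still realizes $S$. Translate it slightly, outwards if it is closed and inwards if it is open, so that its boundary avoids all chosen points.
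\end{proof}

After this step we may replace the polytopes by any compact convex sets that are sufficiently close to them. Strict realizations persist. By compactness, so does the property that a given subfamily has no common point, or is met by no $(d-2)$-flat.

In the plane we may therefore assume that the sets are polygons, possibly segments or points, in \emph{general position}. By this we mean that all vertices are distinct, and that distinct pairs of vertices span lines of distinct directions. We make this assumption here and in the next section.

We compare heights as the direction moves around the circle $\Sph^1$. This is a standard dual view of a family of convex sets; see, e.g., \citet{DHH}. A direction $u$ is a \emph{witness} for a subfamily $S$ if $f_A(u)<f_B(u)$ for all $A\in S$ and $B\notin S$. The witnesses for $S$ form an open set, which contains the outer normal of every halfplane realizing $S$.

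\begin{lemma}[Arcs]\label{lem:arcs}
Let $A_1,\dots,A_r$ be convex polygons with no common point. Then $\Sph^1$ is covered by closed arcs $I_1,\dots,I_r$, some possibly empty, such that
\[
f_{A_i}(u)\le\max_{j\ne i}f_{A_j}(u)\qquad\text{for all }u\in I_i .
\]
\end{lemma}

\begin{proof}
Describe each $A_i$ by linear inequalities and apply Farkas' lemma to the combined system. Grouping the terms by polygon gives affine functions $g_i$ with $g_i\le0$ on $A_i$ and $g_1+\dots+g_r\equiv1$. Let $P=\conv(A_1\cup\dots\cup A_r)$. The vertices of $P$ with $g_i>0$ are consecutive, so the directions $u$ for which one of them maximizes $\ip{\cdot}{u}$ over $P$ form a closed arc $I_i$. Every vertex has $g_i>0$ for some $i$, so these arcs cover $\Sph^1$. A vertex of $P$ with $g_i>0$ is not in $A_i$, and so it belongs to another $A_j$. This gives the inequality.
\end{proof}

The next lemma is proved by the moving-knife argument from fair division \citep{DS}.

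\begin{lemma}\label{lem:knife}
Given $r+1$ covers of $\Sph^1$, each by at most $r$ closed arcs, one can choose one arc from each cover so that the chosen arcs cover $\Sph^1$.
\end{lemma}

\begin{proof}
Trim the arcs of each cover to have disjoint interiors, and cut the circle at a point. This gives $m=r+1$ covers of $[0,1]$, each by at most $m$ closed intervals. We show by induction on $m$ that one interval from each cover suffices. The case $m=1$ is trivial. Among all intervals containing $0$, choose a longest one, $[0,x]$. If $x=1$ we are done. Otherwise, in each of the other $m-1$ covers, the intervals not containing $0$ cover $[x,1]$, and there are at most $m-1$ of them. Apply the induction hypothesis to $[x,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Suppose that there are $r+1$ such subfamilies. Apply Lemma~\ref{lem:arcs} to each of them, and then Lemma~\ref{lem:knife}. This selects one member from each subfamily so that, in every direction, some selected member is at most as high as another member of its own subfamily. Hence the subfamily of all unselected members has no witness, a contradiction.
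\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ply}]
As long as possible, delete two or three members with no common point. By Lemma~\ref{lem:packing} this happens at most three times. By Helly's theorem, the members that remain have a common point.
\end{proof}

\section{Disjoint pairs in the plane}\label{sec:pairs}

In this section we prove the ``only if'' part of Theorem~\ref{thm:graphs}. Let $\C$ be a shattered family of polygons in general position, and let $H$ be the graph on $\C$ whose edges are the disjoint pairs.

A \emph{tie} of two members $A,B$ is a direction $u$ with $f_A(u)=f_B(u)$. The common supporting line then contains one vertex of $A$, one vertex of $B$, and no other vertex. So there are finitely many ties, $f_A-f_B$ changes sign at each of them, and no direction is a tie of two pairs.

\emph{A disjoint pair has exactly two ties.} Indeed, by Lemma~\ref{lem:arcs}, the directions with $f_A>f_B$ and those with $f_B>f_A$ lie in two disjoint arcs, and both kinds occur because $\C$ is shattered.

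The following count is close in spirit to the tangent count that Grelier et al.\ use for segments.

\begin{lemma}\label{lem:ties}
Any $m\ge2$ members of $\C$ have at least $2^m-2$ ties among them. If an open arc contains a witness for every subfamily of these $m$ members, then it contains at least $2^m-m-1$ of their ties.
\end{lemma}

\begin{proof}
Sort the $m$ members by increasing height. A direction that is not a tie is a witness for exactly the $m-1$ nonempty proper prefixes of this order, besides the two trivial subfamilies. Passing a tie swaps two neighbours and so replaces exactly one prefix. There are $2^m-2$ nonempty proper subfamilies, which proves the second claim. Each of them is a prefix in some directions and not in others, so during a full turn it becomes a prefix at some tie. This proves the first claim.
\end{proof}

\begin{lemma}\label{lem:forbidden}
The graph $H$ contains no matching with three edges, no $K_4$, and no triangle together with an edge vertex-disjoint from it.
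\end{lemma}

\begin{proof}
The matching is excluded by Lemma~\ref{lem:packing}. The absence of $K_4$ is the theorem of Grelier et al. It also follows from Lemma~\ref{lem:ties}, since four disjoint sets have only $12<14$ ties.

Suppose that $A,B,C$ are pairwise disjoint, and that $D,E$ are two further members disjoint from each other. The two ties of $D,E$ cut $\Sph^1$ into two open arcs. For $S\subseteq\{A,B,C\}$, the witnesses for $S\cup\{D\}$ lie in one arc and those for $S\cup\{E\}$ in the other. By Lemma~\ref{lem:ties}, each arc contains at least four ties among $A,B,C$. But these three sets have only six ties.
\end{proof}

By Lemma~\ref{lem:pinwheel}, a $5$-cycle can occur in $H$. The main step of the proof is that it leaves no room for any further set.

\begin{lemma}\label{lem:cycle}
If $H$ contains a $5$-cycle, then $|\C|=5$.
\end{lemma}

We first find the cyclic order of five particular witnesses. Indices are taken modulo $5$.

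\begin{lemma}\label{lem:order}
Let $C_0,\dots,C_4$ be a shattered family in general position with $C_i\cap C_{i+1}=\emptyset$ for all $i$. Let $z_i$ be any witness for $\{C_i,C_{i+1}\}$. Then $z_0,z_2,z_4,z_1,z_3$ are distinct and lie on $\Sph^1$ in this cyclic order, clockwise or counterclockwise.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the sign of $f_{C_{i+1}}-f_{C_i}$. It changes exactly twice around the circle. Let $J_i$ be the set of directions with $\sigma_{i-1}=-$ and $\sigma_{i+1}=+$, so that $z_i\in J_i$. The signs $\sigma_{i-1}$ and $\sigma_{i+1}$ involve four different sets, so all four combinations of them occur. Their four ties cut the circle into only four open arcs, and therefore $J_i$ is a single arc. Moreover $J_i\cap J_{i+2}=\emptyset$, as the two sets prescribe different values of $\sigma_{i+1}$.

Choose distinct witnesses $u_i$ for the subfamilies $\{C_i,C_{i+1},C_{i+3}\}$. At $u_i$ we have
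\[
(\sigma_{i+1},\sigma_{i+2},\sigma_{i+3},\sigma_{i+4})=(+,-,+,-),
\]
and in particular $u_i\in J_i$. For every $j$, the sign $\sigma_j$ is positive at $u_{j+2},u_{j+4}$ and negative at $u_{j+1},u_{j+3}$. Hence the chords $u_{j+2}u_{j+4}$ and $u_{j+1}u_{j+3}$ do not cross. These are all the pairs of nonadjacent sides of the inscribed closed polygon $u_0u_2u_4u_1u_3$. So this polygon is simple, and its vertices lie on the circle in this order.

The arc $J_i$ contains $u_i$ and is disjoint from the arcs $J_{i-2}$ and $J_{i+2}$, which contain the two neighbours of $u_i$. It follows that $J_0,J_2,J_4,J_1,J_3$ are pairwise disjoint and lie in the same cyclic order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Let $C_0,\dots,C_4$ be the cycle, and suppose that $\C$ has a sixth member $D$. We use $D$ to shatter the cycle by lower halfplanes, and then show that this is impossible.

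Some halfplane contains all $C_i$ and misses a point $q\in D$. Choose coordinates in which $q$ is the origin and all $C_i$ lie in $y>0$. For each $S\subseteq\{C_0,\dots,C_4\}$, a halfplane strictly realizing $S\cup\{D\}$ has the form $ax+by\le1$. On $y>0$, the projective map $(x,y)\mapsto(X,Y)=(x/y,-1/y)$ preserves convexity and turns this inequality into $Y\le-aX-b$. We apply this map, discard all sets except the $C_i$, and perturb again into general position. Now every subfamily of $\{C_0,\dots,C_4\}$ is strictly realized by the halfplane below a nonvertical line.

Take such lines for the five subfamilies $\{C_i,C_{i+1}\}$. By Lemma~\ref{lem:order} their slopes are distinct. Call them $\ell_1,\dots,\ell_5$ in order of decreasing slope. By the same lemma, two cyclically consecutive lines realize subfamilies with no common member. Each set lies below exactly two of the lines, so we can rename the sets
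\[
A_{13},\ A_{14},\ A_{24},\ A_{25},\ A_{35},
\]
where $A_{ij}$ lies below $\ell_i$ and $\ell_j$ and has a point above each of the other three lines. Two sets that share an index are disjoint.

Let $x_j$ be the abscissa of $\ell_j\cap\ell_{j+1}$, for $1\le j\le4$. To the left of $x_j$, the line $\ell_j$ runs below $\ell_{j+1}$. For $j=2,3,4$, a point of $A_{j-1,j+1}$ above $\ell_j$ has abscissa greater than $x_{j-1}$ and less than $x_j$. Hence $x_1<x_2<x_3<x_4$. Consequently, a point below $\ell_i$ and above $\ell_j$ has abscissa greater than $x_i$ if $i<j$, and less than $x_{i-1}$ if $i>j$. This locates the abscissas of the following points. The last column gives an interval that is therefore contained in the \emph{range} of the set, that is, in its projection to the horizontal axis.
\[
\begin{array}{c|ccccc|c}
 & \text{above }\ell_1 & \text{above }\ell_2 & \text{above }\ell_3 & \text{above }\ell_4 & \text{above }\ell_5 & \text{range contains}\\ \hline
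A_{13} & & (x_1,x_2) & & (x_3,\infty) & & [x_2,x_3]\\
A_{35} & & (-\infty,x_2) & & (x_3,x_4) & & [x_2,x_3]\\
A_{24} & (-\infty,x_1) & & (x_2,x_3) & & (x_4,\infty) & [x_1,x_4]\\
A_{14} & & (x_1,x_3) & (x_1,x_3) & & (x_4,\infty) & [x_3,x_4]
\end{array}
\]

Two disjoint convex polygons with intersecting ranges are strictly separated by a nonvertical line. So one of them lies \emph{over} the other, on every vertical line that meets both. This applies to $A_{13}$ and $A_{35}$. A reflection in a vertical line exchanges their roles, so we may assume that $A_{13}$ lies over $A_{35}$. Also, $A_{14}$ has a point above $\ell_2$ within the range of $A_{24}$, and $A_{24}$ is below $\ell_2$. Thus $A_{14}$ lies over $A_{24}$.

Take points $p\in A_{24}$ and $p'\in A_{14}$ above $\ell_3$. If $p'$ is to the left of $p$, then the abscissa of $p$ is in the range of $A_{14}$, and $A_{14}$ has a point vertically above $p$. Otherwise $p'$ has abscissa in $(x_2,x_3)$. In both cases $A_{14}$ has a point above $\ell_3$ with abscissa in $(x_2,x_3)$. This is within the range of $A_{13}$, which is below $\ell_3$. Hence $A_{14}$ lies over $A_{13}$.

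Now take points $r\in A_{35}$ and $r'\in A_{13}$ above $\ell_4$. If $r'$ is to the right of $r$, then the abscissa of $r$ is in the range of $A_{13}$, and $A_{13}$ has a point vertically above $r$. Otherwise $r'$ has abscissa in $(x_3,x_4)$. In both cases $A_{13}$ has a point above $\ell_4$ with abscissa in $(x_3,x_4)$. This is within the range of $A_{14}$, which is below $\ell_4$. Hence $A_{13}$ lies over $A_{14}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
The ``if'' part was proved in Section~\ref{sec:constructions}. For the converse, note that passing to polygons in general position can only remove edges from the intersection graph. The class of graphs in the theorem is closed under adding edges, since a $5$-cycle with a chord contains a triangle. So it suffices to show that $H$ is a $5$-cycle, or that two vertices cover all its edges.

If $H$ contains a $5$-cycle, then it has no other vertex, by Lemma~\ref{lem:cycle}. A chord would create a triangle and a vertex-disjoint edge. So $H$ is a $5$-cycle, and so is its complement.

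If $H$ is bipartite, then two vertices cover all edges, by K\H{o}nig's theorem and Lemma~\ref{lem:forbidden}. An odd cycle of length at least $7$ contains a matching with three edges. It thus remains to treat the case that $H$ contains a triangle $abc$. By Lemma~\ref{lem:forbidden}, every edge meets this triangle. If one of $a,b,c$ has no neighbour outside the triangle, the other two cover all edges. Otherwise choose such neighbours $a',b',c'$. If they are distinct, we get a matching with three edges. If they coincide, we get a $K_4$. If, say, $a'=b'\ne c'$, we get the triangle $aba'$ and the edge $cc'$. Each case contradicts Lemma~\ref{lem:forbidden}.
\end{proof}

\section{Convex sets in higher dimensions}\label{sec:space}

Convex sets $A_1,\dots,A_m$ in $\R^d$, with $m\le d$, are \emph{well separated} if every choice of points $a_i\in A_i$ is affinely independent. For $m=d$ this says that no $(d-2)$-flat meets all of them. A \emph{convex body} is a compact convex set with nonempty interior. By Lemma~\ref{lem:normal} and the remark after it, we may assume that a shattered family consists of strictly convex bodies and that all subfamilies are strictly realized.

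For part (a) we use the following theorem of \citet{CGPPSW}; see also \citet{CDS}. If $m\le d$ strictly convex bodies in $\R^d$ are well separated, then the unit vectors in which all of them have the same height form a set homeomorphic to $\Sph^{d-m}$.

\begin{proof}[Proof of Theorem~\ref{thm:space}(a)]
The vertices of a simplex show that $d+1$ is attained. Suppose that $d+2$ members $A_1,\dots,A_{d+2}$ are shattered. Any $m\le d$ of them are well separated. Represent the halfspace $\ip{x}{u}\le s$ by the point $(u,s)\in\Sph^{d-1}\times\R$, and add two points at infinity to obtain $\Sph^d$. Let $\Gamma_i\subset\Sph^d$ be the graph of $f_{A_i}$, and put $\Gamma=\bigcup_i\Gamma_i$ and $\Gamma_I=\bigcap_{i\in I}\Gamma_i$. Halfspaces that strictly realize different subfamilies lie in different components of $\Sph^d\setminus\Gamma$. So there are at least $2^{d+2}$ components.

Let $b^q$ be the rank of reduced \v{C}ech cohomology in degree $q$, where the empty set counts as $\Sph^{-1}$. By Alexander duality the number of components is $1+b^{d-1}(\Gamma)$. Repeated use of the Mayer--Vietoris inequality $b^q(X\cup Y)\le b^q(X)+b^q(Y)+b^{q-1}(X\cap Y)$ for compact sets gives
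\[
b^{d-1}(\Gamma)\le\sum_{I\ne\emptyset}b^{\,d-|I|}(\Gamma_I).
\]
The terms with $|I|\le d$ equal $1$, by the quoted theorem. Those with $|I|=d+1$ are at most $1$, and the term with $|I|=d+2$ vanishes. So there are at most $2^{d+2}-1$ components, a contradiction.
\end{proof}

For part (b) we need a substitute for Lemma~\ref{lem:arcs}. What matters is that the complexity of the regions does not depend on the shape of the bodies.

\begin{lemma}\label{lem:cones}
For every $d\ge2$ there is a number $N_d$ with the following property. For well separated convex bodies $A_1,\dots,A_d$ in $\R^d$, there are at most $N_d$ hyperplanes through the origin such that every face $F$ of their arrangement has an index $i$ with
\[
f_{A_i}(u)\le\max_{j\ne i}f_{A_j}(u)\qquad\text{for all unit vectors }u\in F.
\]
\end{lemma}

\begin{proof}
Let $g$ be a nonconstant affine function with a zero $b_i$ in each of $d$ well separated convex sets. Its \emph{orientation} is
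\[
o(g)=\operatorname{sign}\det(b_2-b_1,\dots,b_d-b_1,\nabla g).
\]
The determinant never vanishes and the possible tuples of zeros form a convex set, so $o(g)$ does not depend on the zeros. Clearly $o(-g)=-o(g)$.

\citet{BHJ} proved that for well separated convex bodies $A_1,\dots,A_d$ and any $\alpha_1,\dots,\alpha_d\in[0,1]$, there is such a function $g$, of positive orientation, for which $\{g\ge0\}$ contains exactly the fraction $\alpha_i$ of the volume of $A_i$ for every $i$. Take first all $\alpha_i=1$ and then all $\alpha_i=0$, and negate the second function. We obtain affine functions $g^+$ and $g^-$ that are nonnegative on every $A_i$, vanish at points $a_i^+\in A_i$ and $a_i^-\in A_i$ respectively, and satisfy $o(g^+)=-o(g^-)$.

Next we enlarge the bodies to polyhedra. For each partition of the bodies into two nonempty classes, the convex hulls of the two classes are disjoint. Choose disjoint closed halfspaces containing them. Let $B_i$ be the intersection of $\{g^+\ge0\}$, $\{g^-\ge0\}$ and the chosen halfspaces that contain $A_i$. The $B_i$ are still well separated, since an affine dependence would give a partition with intersecting hulls. Each is defined by at most $2^{d-1}+1$ inequalities. From now on, orientations refer to the $B_i$. This does not change $o(g^\pm)$.

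We claim that for every unit vector $u$ there are indices $i\ne j$ and a point $z\in\{a_j^+,a_j^-\}$ such that
\begin{equation}\label{eq:cone}
\ip{x-z}{u}\le0\qquad\text{for all }x\in B_i .
\end{equation}
Let $z$ be one of the $2d$ points $a_j^\pm$ that maximizes $\ip{z}{u}$, let $j$ be its index, and put $g(x)=\ip{z-x}{u}$. Then $g\ge0$ at all $2d$ points. If \eqref{eq:cone} fails for all $i\ne j$, then $g$ takes a negative value on each $B_i$ with $i\ne j$. So $g$ has a zero $b_i$ in every $B_i$, where $b_j=z$, and $g$ is not a nonnegative multiple of $g^+$. For $\lambda\in[0,1]$ consider
\[
g_\lambda=(1-\lambda)g-\lambda g^+ .
\]
This function is not identically zero, and $g_\lambda(b_i)\le0\le g_\lambda(a_i^+)$. Hence it is nonconstant and has a zero on each segment $b_ia_i^+\subseteq B_i$. As these segments are compact, $o(g_\lambda)$ is locally constant in $\lambda$. Therefore $o(g)=o(-g^+)$. The same argument gives $o(g)=o(-g^-)$, contradicting $o(g^+)=-o(g^-)$. This proves the claim.

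Each $B_i$ is generated by a number of points and rays that is bounded in terms of $d$. So for fixed $i$ and $z$, condition \eqref{eq:cone} is a system of boundedly many homogeneous linear inequalities in $u$. Take the hyperplanes of all $2d(d-1)$ such systems. If \eqref{eq:cone} holds at one point of a face of their arrangement, it holds on the whole face. Finally, \eqref{eq:cone} implies $f_{A_i}(u)\le\ip{z}{u}\le f_{A_j}(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}(b)]
As long as possible, delete $d$ well separated members. Suppose that this happens $m\ge1$ times. It suffices to bound $m$ in terms of $d$.

Overlay the $m$ arrangements given by Lemma~\ref{lem:cones}. The result has $O_d(m^d)$ faces. There are $d^m$ ways to select one member from each deleted tuple. For each selection, the subfamily of all unselected members has a witness. In that direction, every selected member is strictly higher than the other members of its tuple. On a given face this is impossible for at least one member of each tuple, so the face contains witnesses for at most $(d-1)^m$ selections. Hence $\bigl(d/(d-1)\bigr)^m=O_d(m^d)$, which bounds $m$.
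\end{proof}

\section{Number of intersections}\label{sec:number}

We return to the plane and count intersecting pairs.

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Every $n$-vertex graph in Theorem~\ref{thm:graphs} has at least $\binom{n-2}{2}$ edges. A clique on $n-2$ vertices together with two isolated vertices has exactly that many.

Now consider five shattered segments. The reduction of Section~\ref{sec:ply} turns them into segments or points in general position and creates no new intersecting pair. Let $x$ pairs intersect after the reduction. A tie of a pair is the outer normal of an edge of its convex hull, so every pair has at most four ties. A disjoint pair has two. Lemma~\ref{lem:ties} gives $30\le4x+2(10-x)$, that is, $x\ge5$. The family of Lemma~\ref{lem:pinwheel} has exactly five intersecting pairs.
\end{proof}

\section{Open questions}

What is the least constant that can replace nine in Theorem~\ref{thm:ply}? It is at least three, because the five segments of Lemma~\ref{lem:pinwheel} have ply $2$. In particular, we do not know whether six convex sets in the plane can be shattered when no three of them have a common point. A negative answer would extend the bound of Grelier et al.\ for segments to all families of ply $2$.

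In Theorem~\ref{thm:space}(b) the flat may depend on the chosen $d$ members, and our proof does not give the best value of $c_d$. It would be interesting to find this value, and to know how many members of a shattered family of $n$ convex sets in $\R^3$ can always be met by a single line.

\end{document}
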